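# HIGHER-ORDER EPI-DIFFERENTIABILITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that, under a constraint qualification, the composition of a convex piecewise linear-quadratic function with a $\mathcal C^2$ mapping is twice epi-differentiable. This theorem is extended to every even order $2k$. Suppose that the mapping is of class $\mathcal C^{2k}$ and that the constraints satisfy a linear error bound, as they do under the Mangasarian–Fromovitz qualification. Then the composite has a proper epi-derivative of order $2k$ along exactly those polynomial arcs that are tangent to order $k-1$ to the graph of its subgradient mapping. The epi-derivative is a maximum over arcs of Lagrange multipliers, and it belongs again to Rockafellar's class. As a consequence, the local solution of a one-parameter $\mathcal C^{2k}$ nonlinear program has a one-sided Taylor expansion of order $k$ if the Mangasarian–Fromovitz qualification holds and every multiplier satisfies the strong second-order condition. No linear independence or constant rank assumption is needed. Examples show that $\mathcal C^{2k}$ cannot be weakened to $\mathcal C^{2k-1,1}$, and that the result fails for $k=2$ when the outer function is the Euclidean norm.

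**1. Introduction.** A smooth function can be expanded to any order that its smoothness permits, and so can a nondegenerate minimizer that depends on a parameter. Constraints change this picture. Unless their gradients are independent or of constant rank, the general theory provides derivatives of second order for values and of first order for solutions. This paper supplies the higher orders for the problem

$$
\text{minimize } f(x)=g(F(x))\ \text{ over } x\in\mathbb R^n, \tag{P}
$$

where $F:\mathbb R^n\to\mathbb R^d$ is smooth and $g$ is a proper convex function of the following kind.

DEFINITION 1.1. A function $g:\mathbb R^d\to(-\infty,\infty]$ is *piecewise linear-quadratic* if $D=\operatorname{dom}g$ is a finite union of convex polyhedra, on each of which $g$ is a polynomial of degree at most two.

Rockafellar's *basic constraint qualification* at a point $x$ with $F(x)\in D$ requires that no nonzero $y\in N_D(F(x))$ satisfy $y\nabla F(x)=0$. Under this condition, and for $F\in\mathcal C^2$, he proved [1, Theorem 4.5] that for every $v\in\partial f(x)$ the quotients $[f(x+t\xi)-f(x)-t\,v\cdot\xi]/\frac12t^2$ epi-converge to the proper function

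$$
f''_{x,v}(\xi)=\max\big\{g''_{F(x),y}(\nabla F(x)\xi)+y\cdot[\xi\nabla^2F(x)\xi]\ \big|\ y\in\partial g(F(x)),\ y\nabla F(x)=v\big\}. \tag{1.1}
$$

Poliquin [2] showed that this yields a first derivative of the mapping $\partial f$. Such functions $f$ are now called *fully amenable* [3].

Later work has enlarged the class of functions. Cominetti [4] and Ioffe [5] considered more general convex $g$. Mohammadi, Mordukhovich and Sarabi [6] replaced the basic qualification by metric subregularity, and Mohammadi and Sarabi [7] treated parabolically regular convex $g$. There are also results for certain nonconvex composites [8], spectral functions [9], definable prox-regular functions [10], and convex functions depending on a parameter [11]. All of these concern order two.

We keep Rockafellar's outer functions, adopt the weaker qualification of [6], and raise the order. The pair $(x,v)$ is replaced by a polynomial arc $(x(t),v(t))$, and the second-order quotient by

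$$
\frac{f(x(t)+t^k\xi)-t^k\,v(t)\cdot\xi-a(t)}{t^{2k}}, \tag{1.2}
$$

where $a$ is a polynomial of degree less than $2k$. For $F\in\mathcal C^{2k}$ we determine the arcs along which (1.2) has a proper epi-limit, and we give formulas for $a$ and for the limit. The subgradient mapping of the limit is the $k$th derivative of $\partial f$ along the arc. We also allow $F$ to depend on $t$, provided that the qualification holds uniformly. The case $k=1$ with $F$ independent of $t$ is the known result of [1, 6]. To our knowledge the cases $k\ge2$ are new, even in the following classical setting.

EXAMPLE 1.2. The program

$$
\text{minimize }F_0(t,x)\ \text{ subject to }\ F_i(t,x)\le0\ \ (1\le i\le q),\quad F_i(t,x)=0\ \ (q<i\le m) \tag{1.3}
$$

has the form (P) for each $t$, and the basic qualification is that of Mangasarian and Fromovitz. Assume this qualification at $t=0$, together with the strong second-order condition for every multiplier. The local solution is then continuous (Kojima [12]) and directionally differentiable (Shapiro [13], Dempe [14]). With a constant rank assumption added, it is piecewise smooth (Ralph and Dempe [15]). For analytic data there are expansions in fractional powers of $t$ [16]. Corollary 4.6 gives expansions in integer powers without any rank assumption.

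EXAMPLE 1.3. Piecewise smoothness does fail in this setting. Consider

$$
\text{minimize }\tfrac12(x-s)^2+w\ \text{ subject to }\ w\ge0,\quad w\ge x^2-r, \tag{1.4}
$$

with parameters $(r,s)$ near $(0,0)$. The qualification and the strong second-order condition hold at the origin. The solution has $x=\sqrt r$ whenever $r>0$ and $\sqrt r\le s\le3\sqrt r$, so it is not even locally Lipschitzian. By our results it nevertheless has one-sided Taylor expansions of all orders along every $\mathcal C^\infty$ arc of parameters issuing from $(0,0)$.

The main difficulty is to exclude fractional orders of contact with the graph of $\partial f$. They occur already when $g$ is the Euclidean norm and $F$ is quadratic (Example 4.8), so neither parabolic regularity nor semialgebraicity excludes them. We combine two known ideas. The step obtained by linearizing $F$ and adding a proximal term measures nearness to stationarity, as shown by Drusvyatskiy and Lewis [17] and Drusvyatskiy and Paquette [18]. Linear systems with coefficients rational in $t$ have rational solutions, as in Jeroslow's asymptotic linear programming [19]. Along an arc the linearized step is therefore rational, and its order of vanishing is an integer. We also treat the curvature of $F$ as a separate variable, in the spirit of Ioffe [5] and Penot [20]. The normalization by $a(t)$ resembles that used in developments by $\Gamma$-convergence [21].

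Epi-derivatives along arcs are defined in §2. In §3 they are computed for a convex model of the problem. The passage from the model to $f$ is made in §4, where the main result is Theorem 4.4. The expansions of solutions and the counterexamples follow it.

**2. Epi-derivatives along arcs.** Functions $\varphi_t$ *epi-converge* to $\varphi$ as $t\downarrow0$ if, for every $\xi$ and every sequence $t^\nu\downarrow0$,

$$
\liminf\varphi_{t^\nu}(\xi^\nu)\ge\varphi(\xi)\ \text{ for all }\xi^\nu\to\xi,\qquad
\limsup\varphi_{t^\nu}(\xi^\nu)\le\varphi(\xi)\ \text{ for some }\xi^\nu\to\xi .
$$

Limits of sets are taken in the sense of Painlevé and Kuratowski. A function is *proper* if it is somewhere finite and nowhere $-\infty$. We write $v\in\partial f(x)$ when $f(x)$ is finite and $f(x')\ge f(x)+v\cdot(x'-x)+o(|x'-x|)$. The subgradient $v$ is *proximal* if the remainder can locally be taken to be $-r|x'-x|^2$ for some $r\ge0$. The letter $K$ denotes constants independent of $t$, which may change from line to line.

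In this section $f_t:\mathbb R^n\to(-\infty,\infty]$, $t\ge0$, is any family of lower semicontinuous functions. The case of a single function $f_t=f$ is included. Fix an integer $k\ge1$ and a polynomial arc $(x(t),v(t))$ in $\mathbb R^n\times\mathbb R^n$, and put

$$
\Gamma_t=\operatorname{gph}\partial f_t,\qquad \Delta(t)=\operatorname{dist}\big((x(t),v(t)),\Gamma_t\big).
$$

DEFINITION 2.1. The arc is *tangent to order $k-1$* if $\liminf_{t\downarrow0}\Delta(t)/t^{k-1}=0$.

For a single function, a constant arc $(x,v)$ with $v\in\partial f(x)$ is tangent to order $0$. The arc $(x+t\xi,v+tp)$ is tangent to order $1$ exactly when $(\xi,p)$ belongs to the contingent cone to $\operatorname{gph}\partial f$ at $(x,v)$.

DEFINITION 2.2. The family is *epi-differentiable of order $2k$ along the arc* if, for some polynomial $a$ of degree less than $2k$, the functions

$$
\varphi_t(\xi)=\big[f_t(x(t)+t^k\xi)-t^k\,v(t)\cdot\xi-a(t)\big]/t^{2k} \tag{2.1}
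$$

epi-converge to a proper function $\varphi$. We call $\varphi$ the *epi-derivative of order $2k$* along the arc.

Factorials have been omitted, so that the function in (1.1) is $2\varphi$. The scaling in (2.1) is chosen to give

$$
\operatorname{gph}\partial\varphi_t=\big[\Gamma_t-(x(t),v(t))\big]/t^k. \tag{2.2}
$$

PROPOSITION 2.3. *Suppose the family is epi-differentiable of order $2k$ along the arc. Then $a$ and $\varphi$ are unique. If $p$ is a proximal subgradient of $\varphi$ at $\xi$, there are pairs $(\xi_t,p_t)\in\operatorname{gph}\partial\varphi_t$ converging to $(\xi,p)$ as $t\downarrow0$. Moreover $\Delta(t)=O(t^k)$.*

PROOF. A different choice of $a$ adds to $\varphi_t$ a constant tending to $\infty$ or to $-\infty$, which destroys properness of the limit. This proves uniqueness.

If $p$ is proximal, there are $r>0$ and a closed ball centered at $\xi$ on which $\xi$ is the unique minimizer of $\varphi(\xi')-p\cdot\xi'+r|\xi'-\xi|^2$. Let $\xi_t$ be a minimizer over this ball with $\varphi_t$ in place of $\varphi$. By epi-convergence every cluster point of $\xi_t$ solves the limit problem, so $\xi_t\to\xi$. For small $t$ the point $\xi_t$ is interior to the ball, and hence $p-2r(\xi_t-\xi)\in\partial\varphi_t(\xi_t)$.

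Finally, $\varphi$ has a proximal subgradient somewhere. Indeed, if $\varphi(\xi_0)$ is finite and $r$ is large, the minimum of $\varphi+r|\cdot-\xi_0|^2$ over the closed unit ball around $\xi_0$ is attained at an interior point. Now (2.2) gives $\Delta(t)=O(t^k)$. ∎

**3. Piecewise linear-quadratic functions and rational arcs.** From now on $g$ is proper, convex and piecewise linear-quadratic. Let $h=g^*$ and $Y=\operatorname{dom}h$. We use the following facts from [3, 10.21, 10.22, 11.14, 11.33, 12.30].

- The function $g$ is Lipschitzian on bounded subsets of $D$ and has a subgradient at every point of $D$.
- The graph of $\partial g$ is a finite union of convex polyhedra.
- The class of proper convex piecewise linear-quadratic functions is preserved by conjugation. It is also preserved by affine substitution and infimal convolution when the result is proper.

A nonzero rational function of $t$ is asymptotic to $ct^m$ as $t\downarrow0$, with $c\ne0$ and $m$ an integer. It therefore has constant sign for small $t>0$, and its limit along one sequence is its limit as $t\downarrow0$. If it is $o(t^{k-1})$ along one sequence, it is $O(t^k)$. A rational arc in a finite union of polyhedra stays in one of them for small $t>0$.

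PROPOSITION 3.1. *Let $\Pi$ be a finite union of convex polyhedra, and let the matrix $M(t)$ and the vector $b(t)$ be rational in $t$. If the inclusion $M(t)z+b(t)\in\Pi$ is solvable for every $t$ in some sequence tending to $0$ from above, then some rational arc $z(t)$ solves it for all small $t>0$.*

PROOF. After passing to a subsequence we may take $\Pi$ to be a single polyhedron. The inclusion then reads $N(t)z\le r(t)$ with rational data. A nonempty polyhedron $\{z\mid Nz\le r\}$ has a minimal face of the form $\{z\mid N_Iz=r_I\}$, where the rows $N_I$ are linearly independent. It thus contains a point with $z_J=N_{IJ}^{-1}r_I$ and all other coordinates zero, for some nonsingular submatrix $N_{IJ}$. (Take $z=0$ if $I$ is empty.) One pair $(I,J)$ serves for infinitely many terms of the sequence. It defines a rational arc that satisfies the inequalities at those terms, and hence for all small $t>0$. ∎

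Now let $u(t)\in\mathbb R^d$, $A(t)\in\mathbb R^{d\times n}$ and $v(t)\in\mathbb R^n$ be polynomial in $t$.

DEFINITION 3.2. A *multiplier arc* is a polynomial arc $y(t)$ of degree at most $2k$ such that $y(t)\in Y$ for all small $t>0$ and $y(t)A(t)-v(t)=O(t^k)$.

For such an arc $h(y(t))$ is a polynomial for small $t>0$. We can therefore define a polynomial $a_y$ of degree less than $2k$, a number $c(y)$ and a vector $p(y)$ by

$$
\begin{aligned}
y(t)\cdot u(t)-h(y(t))&=a_y(t)+c(y)\,t^{2k}+O(t^{2k+1}),\\
y(t)A(t)-v(t)&=p(y)\,t^k+O(t^{k+1}).
\end{aligned}\tag{3.1}
$$

Order polynomials by their values at small $t>0$. A multiplier arc $y$ is *optimal* if $a_y\ge a_{y'}$ for every multiplier arc $y'$. The set of optimal arcs is denoted by $\mathcal Y$.

THEOREM 3.3. *Suppose there are rational arcs $e(t)=O(t^k)$, $s(t)=O(t^{2k})$ and $y^\circ(t)=O(1)$ such that, for small $t>0$,*

$$
y^\circ(t)\in\partial g\big(u(t)+A(t)e(t)+s(t)\big),\qquad y^\circ(t)A(t)-v(t)=O(t^k). \tag{3.2}
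$$

*Then $\mathcal Y\neq\emptyset$. If $a$ is the common value of $a_y$ for $y\in\mathcal Y$, the functions*

$$
G_t(\xi,\sigma)=\big[g\big(u(t)+t^kA(t)\xi+t^{2k}\sigma\big)-t^k\,v(t)\cdot\xi-a(t)\big]/t^{2k} \tag{3.3}
$$

*epi-converge on $\mathbb R^n\times\mathbb R^d$ to*

$$
G(\xi,\sigma)=\sup_{y\in\mathcal Y}\{c(y)+p(y)\cdot\xi+y(0)\cdot\sigma\}. \tag{3.4}
$$

*The function $G$ is proper, convex and piecewise linear-quadratic, and the supremum is attained whenever it is finite.*

PROOF. We often suppress the argument $t$.

*Step 1: normalization.* The function $g(u+Ae+s)-v\cdot e$ is rational and bounded for small $t>0$. Define $a$ provisionally as its Taylor polynomial of degree $2k-1$, and define $G_t$ by (3.3). The linear map $(\xi,\sigma)\mapsto t^kA\xi+t^{2k}\sigma$ is surjective. Hence $G_t$ is a closed proper convex function with

$$
\partial G_t(\xi,\sigma)=\big\{\big(t^{-k}(yA-v),\,y\big)\ \big|\ y\in\partial g(u+t^kA\xi+t^{2k}\sigma)\big\}. \tag{3.5}
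$$

For every $y\in Y$, Fenchel's inequality gives

$$
G_t(\xi,\sigma)\ge\frac{y\cdot u-h(y)-a}{t^{2k}}+\frac{yA-v}{t^k}\cdot\xi+y\cdot\sigma, \tag{3.6}
$$

with equality for the vectors $y$ in (3.5).

The points $z^\circ(t)=(e/t^k,s/t^{2k})$ and the values $G_t(z^\circ(t))$ are bounded. By (3.2), so are the subgradients at these points that come from $y^\circ$. Evaluating (3.6) at $z^\circ(t)$ shows that

$$
a_y\le a\quad\text{for every multiplier arc }y. \tag{3.7}
$$

Provisionally let $\mathcal Y$ be the set of multiplier arcs with $a_y=a$, and define $G$ by (3.4). Step 2 will show that this set is nonempty. By (3.7) the provisional definitions then agree with those in the theorem.

*Step 2: epi-convergence.* Every sequence $t^\nu\downarrow0$ has a subsequence along which $G_t$ epi-converges to a lower semicontinuous convex function $\widehat G$ [3, 7.6, 7.17]. The bounds in Step 1 make $\widehat G$ proper. It suffices to prove that $\widehat G=G$. Passing to the limit in (3.6) gives $\widehat G\ge G$.

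For the opposite inequality take any $w\in\partial\widehat G(z)$. Then $z$ is the unique minimizer of $\widehat G+\frac12|\cdot-z-w|^2$. Let $z(t)$ be the unique minimizer of $G_t+\frac12|\cdot-z-w|^2$. These functions are uniformly coercive, because the $G_t$ have affine minorants with bounded coefficients. Hence $z(t)\to z$ along the subsequence [3, 7.33].

The point $z(t)$ is characterized by

$$
w(t):=z+w-z(t)\in\partial G_t(z(t)).
$$

By (3.5) this is an inclusion of the type in Proposition 3.1 for $z(t)$ and a vector $y(t)$, which is the second component of $w(t)$. Its solution is unique, so $z(t)$ and $y(t)$ are rational for small $t>0$. Consequently $z(t)\to z$ and $w(t)\to w$ as $t\downarrow0$. In particular $y(t)$ is bounded.

The rational function $c_t=[y(t)\cdot u(t)-h(y(t))-a(t)]/t^{2k}$ has a limit $c\in[-\infty,\infty]$. By (3.6), $G_t(z')\ge c_t+w(t)\cdot z'$ for all $z'$, with equality at $z'=z(t)$. The two conditions of epi-convergence therefore give

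$$
\widehat G(z)=c+w\cdot z, \tag{3.8}
$$

and so $c$ is finite.

Let $\hat y$ be the Taylor polynomial of $y(t)$ of degree $2k$. For small $t>0$ the arc $y(t)$ lies in one of the polyhedra on which $h$ is quadratic. The arc $\hat y(t)$ lies in the same polyhedron. Indeed, an affine function of $y(t)$ is nonnegative for small $t>0$ exactly when its first nonzero Taylor coefficient, if there is one, is positive, and truncation preserves this property. It follows that $h(\hat y(t))=h(y(t))+O(t^{2k+1})$. Thus

$$
\hat y\in\mathcal Y,\qquad c(\hat y)=c,\qquad (p(\hat y),\hat y(0))=w.
$$

By (3.8), the affine function $z'\mapsto\widehat G(z)+w\cdot(z'-z)$ is one of those in (3.4). A closed proper convex function is the supremum of the affine minorants given by its subgradients [22, Corollary 12.2.2, Theorems 23.4 and 23.5]. Hence $\widehat G\le G$.

*Step 3: structure of $G$.* Identify arcs of degree at most $2k$ with their coefficient vectors. The concavity of $y\cdot u-h(y)$ in $y$, together with (3.7), shows that $\mathcal Y$ is convex and that $c$ is concave on $\mathcal Y$.

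Let $Y_j$ be the polyhedra on which $h$ is quadratic, and let $E_j$ be the set of arcs that lie in $Y_j$ for small $t>0$. The set $E_j$ is convex. It is also semilinear, meaning that it is a finite union of sets defined by finitely many linear equations and strict linear inequalities. On $E_j$ the coefficients of the left sides of (3.1) are polynomials in $y$ of degree at most two. Thus the convex set $\mathcal Y_j=\mathcal Y\cap E_j$ is the common zero set in $E_j$ of finitely many polynomials. A polynomial that vanishes on a convex set vanishes on its affine hull, so

$$
\mathcal Y_j=E_j\cap\operatorname{aff}\mathcal Y_j.
$$

Therefore $\mathcal Y_j$ is convex and semilinear, and its closure $Z_j$ is a polyhedron. On $\mathcal Y_j$ the function $c$ agrees with a polynomial $c_j$ of degree at most two.

The sets $Z_j$ that have the same dimension as $\mathcal Y$ cover $\operatorname{cl}\mathcal Y$. Let $\theta$ be the closure of the convex function equal to $-c$ on $\mathcal Y$ and to $\infty$ elsewhere. For each of these sets we have $\operatorname{ri}Z_j\subset\mathcal Y_j\cap\operatorname{ri}\mathcal Y$, so $\theta=-c_j$ on $\operatorname{ri}Z_j$. Taking limits along segments [22, Theorem 7.5] extends this equality to $Z_j$. Hence $\theta$ is piecewise linear-quadratic, and so is $\theta^*$.

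Since $p(y)$ and $y(0)$ are affine in $y$, formula (3.4) expresses $G$ as $\theta^*$ composed with a linear map, plus a linear function. Thus $G$ is piecewise linear-quadratic. In particular it has a subgradient at each point of its domain, and Step 2 provides an arc attaining the supremum there. ∎

**4. The error bound and the formulas of general order.** Let $F:\mathbb R\times\mathbb R^n\to\mathbb R^d$ be at least of class $\mathcal C^2$, let $F(0,\bar x)\in D$, and put

$$
f_t(x)=g(F(t,x)),\qquad C_t=\operatorname{dom}f_t\qquad(t\ge0).
$$

The symbols $\nabla$ and $\nabla^2$ refer to the variable $x$.

DEFINITION 4.1. The *error bound condition* holds at $\bar x$ if there is $\kappa_0$ such that

$$
\operatorname{dist}(x,C_t)\le\kappa_0\operatorname{dist}(F(t,x),D)
$$

for all $x$ near $\bar x$ and all small $t\ge0$.

By Robinson's stability theorem [23], this condition follows from the basic constraint qualification for $F(0,\cdot)$ at $\bar x$. When $F$ does not depend on $t$, it is the metric subregularity condition of [6]. The next proposition is essentially known [6]. We prove it because the constants must be uniform in $t$.

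PROPOSITION 4.2. *Under the error bound condition there are constants $\kappa$ and $K$ such that the following hold for all $x$ near $\bar x$ and all small $t\ge0$.*

(a) *If $s$ is near $0$ and $F(t,x)+s\in D$, there is $x'$ with $|x'-x|\le\kappa|s|$ and $f_t(x')\le g(F(t,x)+s)+\kappa|s|$.*

(b) *One has $v\in\partial f_t(x)$ if and only if $v=y\nabla F(t,x)$ for some $y\in\partial g(F(t,x))$. The vector $y$ can be chosen with $|y|\le\kappa(1+|v|)$.*

(c) *If $v\in\partial f_t(x)$, then for all $x'$ in a fixed neighborhood of $\bar x$,*

$$
f_t(x')\ge f_t(x)+v\cdot(x'-x)-K(1+|v|)\,|x'-x|^2 .
$$

PROOF. For (a), let $x'$ be a point of $C_t$ nearest to $x$, and use the Lipschitz continuity of $F$ and of $g$ on bounded subsets of $D$.

If $y\in\partial g(F(t,x))$, then $f_t(x')\ge f_t(x)+y\cdot[F(t,x')-F(t,x)]$. This gives the sufficiency in (b), and it gives (c) once the bound on $y$ is known.

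Now let $v\in\partial f_t(x)$, and write $u=F(t,x)$ and $A=\nabla F(t,x)$. Take any $(e,s)$ with $u+Ae+s\in D$. For small $\tau>0$ the point $u+\tau(Ae+s)$ belongs to $D$ and equals $F(t,x+\tau e)+\tau s+o(\tau)$. By (a) and the convexity of $g$, there is $x'$ with $|x'-x-\tau e|\le\kappa\tau|s|+o(\tau)$ and

$$
f_t(x')-f_t(x)\le\tau\,[g(u+Ae+s)-g(u)]+\kappa\tau|s|+o(\tau).
$$

The left side is at least $v\cdot(x'-x)+o(\tau)$. Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain

$$
g(u+Ae+s)-v\cdot e+\kappa(1+|v|)|s|\ge g(u).
$$

Thus $(0,0)$ minimizes the convex function on the left. Since $(e,s)\mapsto Ae+s$ is surjective, the optimality condition yields $y\in\partial g(u)$ with $yA=v$ and $|y|\le\kappa(1+|v|)$. ∎

Suppose now that $F\in\mathcal C^{2k}$, and fix a polynomial arc $(x(t),v(t))$ with $x(0)=\bar x$. Let $u(t)$ be the Taylor polynomial of degree $2k$ of $F(t,x(t))$, and let $A(t)$ be the Taylor polynomial of degree $k$ of $\nabla F(t,x(t))$. Multiplier arcs will refer to these data. Up to an error $o(t^{2k})$, the first line of (3.1) is then the expansion along the arc of the Lagrangian $y\cdot F(t,x)-h(y)$. Put

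$$
R_t(e)=F(t,x(t)+e)-u(t)-A(t)e,\qquad S(\xi)=\tfrac12\,\xi\nabla^2F(0,\bar x)\xi .
$$

Taylor's theorem gives, for small $t$ and $e$,

$$
|R_t(e)|\le K(|e|^2+t^{2k}),\qquad|\nabla F(t,x(t)+e)-A(t)|\le K(|e|+t^k), \tag{4.1}
$$

and also

$$
S_t(\xi):=R_t(t^k\xi)/t^{2k}\to S(\xi)\quad\text{uniformly on bounded sets.} \tag{4.2}
$$

The following proposition is the step that excludes fractional orders.

PROPOSITION 4.3. *If $F\in\mathcal C^{2k}$, the error bound condition holds at $\bar x$, and the arc is tangent to order $k-1$, then the hypothesis of Theorem 3.3 is satisfied.*

PROOF. Let $\mu=\kappa(1+|v(0)|)+2$, and let $|\cdot|_1$ denote the $l_1$ norm. Consider the convex function

$$
M_t(e,s)=g\big(u(t)+A(t)e+s\big)-v(t)\cdot e+\tfrac12|e|^2+\mu|s|_1 .
$$

By hypothesis there is a sequence of values $t\downarrow0$ along which $\delta:=\Delta(t)+t^k=o(t^{k-1})$. For these $t$ choose $(x_t,v_t)\in\Gamma_t$ within distance $\delta$ of $(x(t),v(t))$. Put $e_0=x_t-x(t)$ and $s_0=R_t(e_0)$. Then $|e_0|\le\delta$ and $|s_0|\le K\delta^2$. For small $t$ in the sequence, Proposition 4.2(b) and (4.1) provide

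$$
y_0\in\partial g(u+Ae_0+s_0)\quad\text{with}\quad|y_0|\le\mu-1,\quad|y_0A-v|\le K\delta .
$$

The subgradient inequality for $g$ now gives, for all $(e,s)$,

$$
\begin{aligned}
M_t(e,s)-M_t(e_0,s_0)&\ge(y_0A-v)\cdot(e-e_0)+y_0\cdot(s-s_0)\\
&\qquad+\tfrac12|e|^2-\tfrac12|e_0|^2+\mu|s|_1-\mu|s_0|_1\\
&\ge\tfrac14|e|^2+|s|-K\delta^2 .
\end{aligned}
$$

Hence, along the sequence, $M_t$ has minimizers and all of them satisfy

$$
|e|^2+|s|\le K\delta^2. \tag{4.3}
$$

For any $t>0$, the pair $(e,s)$ minimizes $M_t$ if and only if there is $y$ with

$$
y\in\partial g(u+Ae+s),\qquad yA-v+e=0,\qquad -y\in\mu\,\partial|\cdot|_1(s). \tag{4.4}
$$

Proposition 3.1 applies to this system. It yields a rational solution $(e(t),s(t),y^\circ(t))$ for all small $t>0$. By (4.3), $e(t)=o(t^{k-1})$ and $s(t)\to0$ along the sequence. Rationality improves this to

$$
e(t)=O(t^k),\qquad s(t)\to0\qquad\text{as }t\downarrow0 .
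$$

By (4.4), $y^\circ$ is bounded and (3.2) holds.

It remains to show that $s(t)=O(t^{2k})$. Write $e=e(t)$, $s=s(t)$ and $r=|s-R_t(e)|$. Then $r\le|s|+Kt^{2k}$, so $r\to0$. Since $u+Ae+s=F(t,x(t)+e)+s-R_t(e)$, Proposition 4.2(a) gives $e'$ with

$$
|e'-e|\le\kappa r,\qquad g\big(u+Ae'+R_t(e')\big)\le g(u+Ae+s)+\kappa r .
$$

By (4.1), $|R_t(e')|_1\le K(t^{2k}+r^2)$. The inequality $M_t(e,s)\le M_t(e',R_t(e'))$ therefore implies, for small $t$,

$$
\mu|s|\le\kappa\big(1+|v(t)|+|e|\big)r+K(r^2+t^{2k})\le(\mu-1)r+Kt^{2k}.
$$

Together with $r\le|s|+Kt^{2k}$, this gives $|s|\le Kt^{2k}$. ∎

We can now prove the main theorem.

THEOREM 4.4. *Let $g$ be proper, convex and piecewise linear-quadratic, let $F$ be of class $\mathcal C^{2k}$ with $k\ge1$, and let the error bound condition hold at $\bar x$. For a polynomial arc $(x(t),v(t))$ with $x(0)=\bar x$, the following are equivalent:*

(i) *the arc is tangent to order $k-1$;*

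(ii) *$\Delta(t)=O(t^k)$ as $t\downarrow0$;*

(iii) *the family $f_t$ is epi-differentiable of order $2k$ along the arc.*

*When these conditions hold, the epi-derivative $\varphi$ has the following properties.*

(a) *The set $\mathcal Y$ of optimal multiplier arcs is nonempty, the polynomial $a$ in (2.1) equals $a_y$ for every $y\in\mathcal Y$, and*

$$
\varphi(\xi)=\sup_{y\in\mathcal Y}\Big\{c(y)+p(y)\cdot\xi+\tfrac12\,y(0)\cdot[\xi\nabla^2F(0,\bar x)\xi]\Big\}. \tag{4.5}
$$

*The supremum is attained whenever it is finite.*

(b) *The domain of $\varphi$ is a nonempty convex polyhedron. The function $\varphi$ is the composition of a convex piecewise linear-quadratic function with a quadratic mapping, and this composition satisfies the basic constraint qualification throughout its domain.*

(c) *One has*

$$
\lim_{t\downarrow0}\frac{\operatorname{gph}\partial f_t-(x(t),v(t))}{t^k}=\operatorname{gph}\partial\varphi . \tag{4.6}
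$$

PROOF. Proposition 2.3 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). By Proposition 4.3 we may apply Theorem 3.3. Let $a$, $G_t$ and $G$ be as in that theorem, and define $\varphi_t$ by (2.1). Then

$$
\varphi_t(\xi)=G_t(\xi,S_t(\xi)).
$$

Fix a sequence of values $t\downarrow0$. Whenever $\xi_t\to\xi$, (4.2) and the epi-convergence of $G_t$ give

$$
\liminf\varphi_t(\xi_t)\ge G(\xi,S(\xi)). \tag{4.7}
$$

Next take any $(\xi,\sigma)\in\operatorname{dom}G$, and choose $(\xi_t,\sigma_t)\to(\xi,\sigma)$ with $G_t(\xi_t,\sigma_t)\to G(\xi,\sigma)$. Apply Proposition 4.2(a) at the point $x(t)+t^k\xi_t$ with $s=t^{2k}(\sigma_t-S_t(\xi_t))$. It gives $\xi_t'$ with $|\xi'_t-\xi_t|=O(t^k)$ and

$$
\varphi_t(\xi'_t)\le G_t(\xi_t,\sigma_t)+\kappa(1+|v(t)|)\,|\sigma_t-S_t(\xi_t)| .
$$

Thus $\xi_t'\to\xi$ and, with $\mu$ as in the preceding proof,

$$
\limsup\varphi_t(\xi_t')\le G(\xi,\sigma)+\mu|\sigma-S(\xi)|_1 . \tag{4.8}
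$$

When $G(\xi,S(\xi))$ is finite we may take $\sigma=S(\xi)$. Hence (4.7) and (4.8) show that $\varphi_t$ epi-converges to

$$
\varphi(\xi)=G(\xi,S(\xi)).
$$

This function is nowhere $-\infty$. By (4.7) and (4.8) its domain is the projection $\Xi$ of $\operatorname{dom}G$ on $\mathbb R^n$, which is a nonempty polyhedron. This proves (iii), and (a) follows from Theorem 3.3.

For (b), put

$$
\widetilde G(\xi,\sigma')=\inf_\sigma\{G(\xi,\sigma)+\mu|\sigma-\sigma'|_1\}.
$$

By (4.7) and (4.8), $\varphi(\xi)=\widetilde G(\xi,S(\xi))$. For $\xi\in\Xi$ the function $\widetilde G(\xi,\cdot)$ is finite at $S(\xi)$, and hence everywhere by the triangle inequality. So $\widetilde G$ is proper, with domain $\Xi\times\mathbb R^d$. It is an infimal convolution of convex piecewise linear-quadratic functions and therefore belongs to the same class. The normal vectors to its domain have second component $0$, while the first component of $\xi\mapsto(\xi,S(\xi))$ is the identity. This gives the basic constraint qualification.

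For (c) we use (2.2). By (b), Proposition 4.2(c) applies to $\varphi$ at each point of its domain, so every subgradient of $\varphi$ is proximal. Proposition 2.3 then places $\operatorname{gph}\partial\varphi$ in the inner limit of $\operatorname{gph}\partial\varphi_t$.

Conversely, suppose that $(\xi_t,p_t)\in\operatorname{gph}\partial\varphi_t$ converges to $(\xi,p)$ along a sequence. After rescaling, Proposition 4.2(c) gives

$$
\varphi_t(\xi')\ge\varphi_t(\xi_t)+p_t\cdot(\xi'-\xi_t)-K|\xi'-\xi_t|^2
$$

for $\xi'$ in any bounded set and all sufficiently small $t$, with $K$ independent of that set. Epi-convergence yields

$$
\varphi(\xi')\ge\varphi(\xi)+p\cdot(\xi'-\xi)-K|\xi'-\xi|^2\quad\text{for all }\xi' .
$$

Since $\varphi$ is proper, $\varphi(\xi)$ is finite and $p\in\partial\varphi(\xi)$. ∎

To recover (1.1), let $k=1$, let $F$ be independent of $t$, and take a constant arc $(x,v)$ with $v\in\partial f(x)$. Write $u=F(x)$. Fenchel's inequality and Proposition 4.2(b) give $a=f(x)$. An optimal arc $y_0+ty_1+t^2y_2$ satisfies

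$$
y_0\in\partial g(u),\qquad y_0\nabla F(x)=v,\qquad p(y)=y_1\nabla F(x),\qquad c(y)\le-\tfrac12h''_{y_0,u}(y_1).
$$

Conversely, for such $y_0$ and any $y_1$ with $h''_{y_0,u}(y_1)$ finite, the arc $y_0+ty_1$ is optimal and gives equality, by [1, Theorem 3.1] applied to $h$. The functions $\frac12h''_{y_0,u}$ and $\frac12g''_{u,y_0}$ are conjugate [3, 13.21]. Maximizing over $y_1$ in (4.5) therefore gives one half of (1.1).

The theorem also generates the arcs needed at the next order. By (4.6), the arc $(x(t)+t^k\xi,\,v(t)+t^kp)$ is tangent to order $k$ exactly when $p\in\partial\varphi(\xi)$. For a fully amenable $f$ with $F\in\mathcal C^4$, the case $k=2$ says in particular that $\operatorname{gph}\partial f$ is parabolically derivable: in every tangent direction its inner and outer second-order tangent sets coincide and are nonempty.

We next apply the epi-derivatives to the expansion of solutions.

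THEOREM 4.5. *Let $g$, $F$ and $\bar x$ be as in Theorem 4.4, with $0\in\partial f_0(\bar x)$. Suppose there are $\gamma>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $0$ such that, for all small $t\ge0$,*

$$
f_t(x')\ge f_t(x)+v\cdot(x'-x)+\gamma|x'-x|^2\quad\text{whenever }x,x'\in U,\ v\in V\cap\partial f_t(x). \tag{4.9}
$$

*Then $f_t$ has a unique minimizer $x_t$ on $U$ for small $t\geq 0$, and as $t\downarrow0$*

$$
x_t=\bar x+\sum_{j=1}^kt^j\xi_j+o(t^k),\qquad f_t(x_t)=\sum_{j=0}^{2k}t^j\alpha_j+o(t^{2k}). \tag{4.10}
$$

*The vector $\xi_j$ is the unique minimizer of the epi-derivative of order $2j$ along the arc $(\bar x+\sum_{i<j}t^i\xi_i,\ 0)$. If $F$ is real-analytic, then for small $t\ge0$ the solution $x_t$ is the sum of a convergent power series in $t$.*

PROOF. Let $x_t$ minimize $f_t$ over a closed ball in $U$ centered at $\bar x$. Proposition 4.2(a), with $x=\bar x$ and $s=F(0,\bar x)-F(t,\bar x)$, gives $\limsup f_t(x_t)\le f_0(\bar x)$. Lower semicontinuity in $(t,x)$ and (4.9) at $t=0$ then imply $x_t\to\bar x$. Hence $0\in\partial f_t(x_t)$ for small $t$, and by (4.9) $x_t$ is the unique minimizer on $U$.

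Suppose inductively that $1\le j\le k$ and $x_t=x(t)+o(t^{j-1})$, where $x(t)=\bar x+\sum_{i<j}t^i\xi_i$. The arc $(x(t),0)$ is then tangent to order $j-1$, so Theorem 4.4 applies with $j$ in place of $k$. By (ii) there are pairs $(x'_t,v'_t)\in\Gamma_t$ within $O(t^j)$ of $(x(t),0)$. Adding the inequalities (4.9) for $(x_t,0)$ and $(x_t',v_t')$ gives $2\gamma|x_t-x_t'|\le|v'_t|$. Thus $\eta_t=(x_t-x(t))/t^j$ is bounded.

By (4.9), $\varphi_t(\xi)\ge\varphi_t(\eta_t)+\gamma|\xi-\eta_t|^2$ for bounded $\xi$ and small $t$. If $\eta_t\to\eta$ along a sequence, epi-convergence gives

$$
\varphi(\xi)-\gamma|\xi-\eta|^2\ge\limsup\varphi_t(\eta_t)\ge\liminf\varphi_t(\eta_t)\ge\varphi(\eta)\quad\text{for all }\xi .
$$

So $\eta$ is the unique minimizer $\xi_j$ of $\varphi$. It follows that $\eta_t\to\xi_j$ and $\varphi_t(\eta_t)\to\varphi(\xi_j)$ as $t\downarrow0$, which completes the induction. For $j=k$ we also obtain $f_t(x_t)=a(t)+t^{2k}\varphi(\xi_k)+o(t^{2k})$.

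If $F$ is analytic, the graph of $t\mapsto x_t$ on a small interval is defined by a first-order formula from polynomials and the restriction of $F$ to a compact box. Such a bounded function has a convergent Puiseux expansion at $0$ [24]. Since (4.10) holds for every $k$, no fractional power can occur in that expansion. ∎

Theorem 4.5 applies to proximal mappings without any second-order hypothesis. Let $f=g\circ F$ satisfy the assumptions of Theorem 4.4 with $F$ independent of $t$, and let $\bar v\in\partial f(\bar x)$. For small $\lambda>0$ and any $\mathcal C^{2k}$ arc $z(t)$ with $z(0)=\bar x+\lambda\bar v$, the family $f+|\cdot-z(t)|^2/2\lambda$ has the required composite form. It satisfies (4.9) by Proposition 4.2(c). The local proximal point of $z(t)$ thus has an expansion of order $k$.

For nonlinear programs the theorem takes the following form.

COROLLARY 4.6. *Let the functions in (1.3) be of class $\mathcal C^{2k}$, and let $\bar x$ be a Karush–Kuhn–Tucker point for $t=0$ at which the Mangasarian–Fromovitz qualification holds. Suppose that for every multiplier vector $\lambda$ at $\bar x$, the matrix $H(\lambda)=\nabla^2(F_0+\sum\lambda_iF_i)(0,\bar x)$ is positive definite on*

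$$
\{w\mid\nabla F_i(0,\bar x)\,w=0\text{ whenever }i>q\text{ or }\lambda_i>0\}. \tag{4.11}
$$

*Then the local solution and the local optimal value have the expansions (4.10). If the data are real-analytic, the local solution is a convergent power series in $t$ for small $t\ge0$.*

PROOF. Only (4.9) needs to be checked. If it fails, there are sequences $t\to0$, $x\to\bar x$, $x'\to\bar x$ and $v\to0$, with $x,x'\in C_t$, $v\in\partial f_t(x)$ and $r=|x'-x|>0$, such that

$$
F_0(t,x')-F_0(t,x)-v\cdot(x'-x)\le o(r^2).
$$

By Proposition 4.2(b), the vectors $v$ have bounded multiplier vectors $\lambda'$. Along a subsequence these converge to a multiplier vector $\lambda$ at $\bar x$, and $(x'-x)/r$ converges to a unit vector $w$. Expanding the Lagrangian shows that the left side of the last inequality equals

$$
\tfrac12r^2\,w\cdot H(\lambda)w+\sum_{i=1}^q\lambda_i'\,|F_i(t,x')|+o(r^2).
$$

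Hence $w\cdot H(\lambda)w\le0$. For each index $i$ occurring in (4.11) we also have $F_i(t,x')=O(r^2)$ and, eventually, $F_i(t,x)=0$. So $w$ belongs to the subspace (4.11), a contradiction. ∎

Two examples show the limits of these results.

EXAMPLE 4.7. *The smoothness assumption is sharp for every $k$.* Let $\rho(s)=s^{2k}(2+\sin\log|s|)$, with $\rho(0)=0$. This function is of class $\mathcal C^{2k-1,1}$. For $k=1$ it is itself not twice epi-differentiable at $0$. For $k\ge2$ take

$$
f(x_1,x_2)=\max\{0,\ x_2^2-\rho(x_1)\},\qquad x(t)=(t,0),\qquad v(t)=0 .
$$

The outer function is finite, so the basic qualification holds. Also $\Delta(t)=0$, because $f$ vanishes near $(t,0)$ for $t>0$. Uniformly on bounded sets,

$$
\varphi_t(\xi)=\max\{0,\ \xi_2^2-2-\sin\log t\}-a(t)/t^{2k}+o(1).
$$

A proper limit would require $a=0$, and then sequences with $\sin\log t=1$ and $\sin\log t=-1$ give different limits. Thus (i) holds in Theorem 4.4 but (iii) fails.

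Likewise, for any $k\ge1$, put $r=\rho(t)$ and $s=2t^k$ in (1.4). The data are of class $\mathcal C^{2k-1,1}$, and the solution has $x=t^k\sqrt{2+\sin\log t}$. It has no expansion of order $k$.

EXAMPLE 4.8. *The theorem does not extend to the outer functions allowed at order two.* Let $g$ be the Euclidean norm on $\mathbb R^2$ and let $F(x)=(x_1^2,x_2)$, so that $f(x)=(x_1^4+x_2^2)^{1/2}$. Here $g$ is finite, convex, semialgebraic and parabolically regular. Consider the arc $x(t)=(t,0)$, $v(t)=(0,1)$. Since

$$
\nabla f(t,t^{4/3})=\big(O(t^{5/3}),\ 1+O(t^{4/3})\big),
$$

we have $\Delta(t)=O(t^{4/3})$, and the arc is tangent to order $1$. At points $(t,0)+O(t^2)$, however, the derivative $\partial f/\partial x_2=x_2/(x_1^4+x_2^2)^{1/2}$ is bounded away from $1$. Hence $\Delta(t)$ is not $O(t^2)$, and by Proposition 2.3 there is no epi-derivative of order four along this arc.
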